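# The price of Generalized Cross Validation for wavelet thresholding in correlated Gaussian noise

Claude

*Autonomous unpublished manuscript*

**keywords:** noise reduction, wavelets, Cross Validation, thresholding, correlated noise, oracle inequality

## Abstract

Generalized Cross Validation (GCV) selects a soft threshold without an estimate of the noise level. Its classical justification concerns the minimizer of the *expected* GCV function. We study the minimizer computed from the data, among thresholds that remove at least half of the $N$ coefficients. The signal is sparse. The noise is Gaussian, with unknown common variance $\sigma^2$ and unknown correlation matrix.

Let $r^*$ be the expected squared error of the best fixed threshold, and $\kappa$ the norm of the correlation matrix. If $\kappa$ is bounded and the correlations stay away from $\pm1$, the expected squared error of GCV is asymptotic to $r^*+2\sigma^2\log N$. In this setting, which includes white noise, GCV is asymptotically optimal if and only if $r^*/(\sigma^2\log N)\to\infty$. A slight inflation of the degrees of freedom removes the logarithmic term.

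For any correlation matrix with $\kappa=o(N)$, the error is at most $(1+o(1))r^*+C\kappa\sigma^2\log(N/\kappa)$, and this remainder has the best possible order.

## 1 Introduction

A wavelet transform concentrates a regular signal in few coefficients, so that soft thresholding removes most of the noise. The result depends on the threshold. Donoho and Johnstone [3] choose it by minimizing Stein's Unbiased Risk Estimator (SURE). Johnstone and Silverman [10] and Johnstone [9] extend this approach to correlated data. SURE needs the noise variance. Moreover, the uniform deviation bound of [3] is of order $\sqrt N$, up to logarithms, which can far exceed the total squared error for a sparse signal.

Weyrich and Warhola [14] proposed GCV, which needs no variance. Jansen, Malfait and Bultheel [6] argued that its expected error, divided by the optimal one, tends to 1. They assume white noise and a bounded number of significant coefficients. Their argument treats the minimizer of the expected GCV function, at thresholds close to $\sigma\sqrt{2\log N}$. Jansen and Bultheel [5] apply the method level by level to correlated noise. Jansen [4] shows that GCV estimates the error as well as SURE near the optimal parameter, and examines its behaviour near zero.

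Minimizing a random function has a cost of its own, as Tibshirani and Rosset [13] emphasize for SURE. The strongest ratio optimality theorem that we know for a data-driven soft threshold is due to Jiang and Zhang [8]. Their threshold is based on the false discovery rate. It is asymptotically optimal for independent noise of known variance, down to risks that tend slowly to zero.

We determine the cost for GCV. Throughout, the noise is Gaussian with equal variances, $r^*=o(N\sigma^2)$, and the search excludes thresholds that retain too many coefficients. Section 2 gives the exact definitions. The results are as follows.

1. For every correlation matrix of norm $\kappa=o(N)$, GCV satisfies an oracle inequality with leading constant one and remainder $C\kappa\sigma^2\log(N/\kappa)$ (Theorem 1). The matrix may be singular, and no stationarity or mixing is required. The order of the remainder is attained.
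2. If $\kappa$ is bounded and the correlations stay away from $\pm1$, the expected error is
$$(1+o(1))\,(r^*+2\sigma^2\log N).$$
When $r^*=O(\sigma^2\log N)$, we also find the limit law of the excess error (Theorem 2). For a fixed number $s$ of large coefficients, the case considered in [6], the error ratio of the computed threshold tends to $1+1/s$, not to 1.
3. Multiplying the degrees of freedom by a fixed $\gamma\in(1,2]$ reduces the remainder to $O(\kappa\sigma^2)$ in the first setting and to $o(\sigma^2)$ in the second. In the second setting this gives ratio optimality as in [8], with unknown variance and correlation, whenever $r^*/\sigma^2$ stays away from zero. The modification itself is known from spline smoothing [2, 11].

Section 3 treats pure noise and Section 4 the optimal error. Section 5 separates the contributions of signal and noise. We derive Theorem 1 in Section 6 and Theorem 2 in Section 7. Section 8 contains examples.

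## 2 Notations and problem

We observe $N$ wavelet coefficients
$$\boldsymbol w=\boldsymbol v+\boldsymbol\omega,\qquad \boldsymbol\omega\sim\mathcal N(0,\sigma^2\Sigma),\qquad \Sigma_{ii}=1,$$
with $\boldsymbol v$ deterministic. They may form a complete transform or a single resolution level. Let $\kappa\in[1,N]$ be the largest eigenvalue of $\Sigma$, and put $M=N/\kappa$.

The soft-threshold function is $s_\delta(x)=\operatorname{sign}(x)(|x|-\delta)_+$. Define
$$L(\delta)=\sum_i(s_\delta(w_i)-v_i)^2,\qquad r^*=\inf_{\delta\ge0}\mathrm EL(\delta).$$
The mean square error $R(\delta)$ of [6] is $L(\delta)/N$. From the data we can compute
$$Q(\delta)=\sum_i\min(w_i^2,\delta^2),\qquad K(\delta)=\#\{i:|w_i|>\delta\},$$
and, for $1\le\gamma\le2$,
$$G(\delta)=\frac{Q(\delta)}{(1-\gamma K(\delta)/N)^2}.$$
For $\gamma=1$, $G/N$ is the usual GCV function.

The quotient degenerates near $\delta=0$. We therefore call $\delta$ *admissible* if $\gamma K(\delta)\le N/2$, and let $\hat\delta$ be the smallest minimizer of $G$ over the admissible thresholds. The function $G$ is right-continuous, and nondecreasing between consecutive values of $|w_i|$. So $\hat\delta$ is one of these values, and sorting finds it in $O(N\log N)$ operations.

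We let $N\to\infty$ and allow $\boldsymbol v,\sigma,\Sigma,\gamma$ to depend on $N$. The following condition is in force throughout.

**Assumption 1** *We have $\kappa=o(N)$ and $\sum_i\min(v_i^2/\sigma^2,1)=o(N)$.*

The second requirement holds, for instance, if $o(N)$ coefficients are nonzero, whatever their size.

The procedure is scale equivariant, so we take $\sigma=1$ in all proofs. The letter $C$ denotes an absolute constant. The letter $\varepsilon$ denotes a deterministic positive sequence that tends to zero and does not depend on $\delta$. Both may change from line to line, and inequalities are asserted for sufficiently large $N$. We write $Z$ for a standard normal variable and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 3 Thresholding pure noise

### 3.1 Three functions of the noise

Put $K_0(\delta)=\#\{i:|\omega_i|>\delta\}$ and
$$
\begin{aligned}
H_0(\delta)&=\sum_i(\omega_i^2-\delta^2)_+=\int_\delta^\infty2uK_0(u)\,du,\\
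L_0(\delta)&=\sum_is_\delta(\omega_i)^2=\int_\delta^\infty2(u-\delta)K_0(u)\,du.
\end{aligned}\tag{1}
$$
Denote the expectations of $K_0,H_0,L_0$ by $k,h,r_0$. Integration by parts and the usual bounds on Mills' ratio give
$$h+r_0=2k,\qquad \delta\le-\frac{k'(\delta)}{k(\delta)}\le\delta+\frac1\delta,\tag{2}$$
and, as $\delta\to\infty$,
$$\frac{k(\delta)}N\sim\sqrt{\frac2\pi}\,\frac{e^{-\delta^2/2}}\delta,\qquad \frac{r_0(\delta)}{k(\delta)}\sim\frac2{\delta^2}.\tag{3}$$

### 3.2 Their fluctuations

We handle the dependence with a form of the Brascamp–Lieb inequality given by Chen, Dafnis and Paouris [1, Theorem 1(i)]. Since $\Sigma\le\kappa I$ and $\Sigma_{ii}=1$, all nonnegative measurable functions $f_i$ satisfy
$$\mathrm E\prod_if_i(\omega_i)\le\prod_i\big(\mathrm Ef_i(Z)^\kappa\big)^{1/\kappa}.\tag{4}$$

Let $X(y)=K_0(k^{-1}(y))-y$ for $0<y\le N$, with $X(0)=0$, and set
$$D(m)=\sup_{y\le\min(m,N)}|X(y)|+\int_{\{u\ge0:\,k(u)\le m\}}2u\,|K_0(u)-k(u)|\,du.$$
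By (1), at every $\delta$ with $k(\delta)\le m$,
$$|K_0-k|+|H_0-h|\le D(m),\qquad |L_0-r_0|\le D(m).\tag{5}$$

**Lemma 1** *Let $m\ge\kappa$. Then $\|D(m)\|_4\le C\sqrt{\kappa m}$. Moreover,*
$$\Big\|\sup_{a\le y\le a+m}|X(y)-X(a)|\Big\|_4\le C\sqrt{\kappa m}\quad\text{if }[a,a+m]\subset[0,N],\tag{6}$$
$$\Big\|\sup_{\delta\ge t}|L_0(\delta)-r_0(\delta)|\Big\|_4\le C\sqrt{\kappa m}/t^2\quad\text{if }t>0,\ k(t)=m.\tag{7}$$

**Proof:** An increment $\Delta$ of $X$ over an interval of length $\mu$ is a count with mean $\mu$, centred. By (4), for $|t|\le1/\kappa$,
$$\mathrm Ee^{t\Delta}\le\exp\Big(\frac\mu\kappa(e^{\kappa t}-1-\kappa t)\Big)\le e^{\kappa\mu t^2}.$$
Take $t^{-2}=\kappa\max(\mu,\kappa)$ and use $x^4/24\le\cosh x-1$. This gives
$$\mathrm E\Delta^4\le48\kappa^2\mu\max(\mu,\kappa).\tag{8}$$

Divide $[a,a+m]$ dyadically, down to the level where the cells have length in $[\kappa,2\kappa)$. By (8), the largest absolute increment at level $j$ has $L^4$ norm at most $C2^{j/4}\sqrt{\kappa m2^{-j}}$. These bounds sum to $C\sqrt{\kappa m}$, which controls all grid points. Since $X(y)+y$ is monotone, the points inside the last cells add at most $2\kappa$. This proves (6).

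If $k(t)=m$ and $u\ge t$, then $k(u)\le me^{-(u^2-t^2)/2}$ by (2). Hence (8) yields
$$\|K_0(u)-k(u)\|_4\le C\sqrt{\kappa m}\,e^{-(u^2-t^2)/8}.$$
Apply Minkowski's integral inequality. The weight $2u$, together with (6), gives the bound on $D(m)$. The weight $2(u-t)$, together with $u^2-t^2\ge2t(u-t)$, gives (7). For $m>N$ use $D(m)=D(N)$. $\square$

## 4 The mean square error function

At large thresholds the signal enters the error through
$$B(\delta)=\sum_i\min(v_i^2,\delta^2).$$
This function is nondecreasing, and $B(c\delta)\le c^2B(\delta)$ for $c\ge1$. Approximations of the following kind are familiar; see in particular [8].

Differentiating with respect to the mean gives the standard identity
$$\mathrm E(s_\delta(v+Z)-v)^2=\mathrm Es_\delta(Z)^2+\int_0^{|v|}2u\,\mathrm P(|u+Z|\le\delta)\,du.$$
The left side tends to $1+\delta^2$ as $|v|\to\infty$, so the integral is at most $\min(v^2,1+\delta^2)$. For $\delta\ge1$ it is at least $\mathrm P(|Z|\le\sqrt\delta)\min(v^2,(\delta-\sqrt\delta)^2)$. Thus $\mathrm EL\ge r_0$ always, and uniformly in $\boldsymbol v$,
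$$\mathrm EL(\delta)=r_0(\delta)+(1+o(1))B(\delta)\qquad(\delta\to\infty).\tag{9}$$
Also $r^*\le r_0(\delta)+(1+\delta^2)B(1)$ for each fixed $\delta$, so $r^*=o(N)$. We define
$$n=r^*+\kappa,\qquad \tau=\sqrt{2\log(N/n)}\to\infty.$$

**Lemma 2** *We have $k(\tau)=o(n)$, $B(\tau)=r^*+o(n)$, and*
$$B(\delta)\ge r^*-\varepsilon\,(n+r_0(\delta))\quad\text{for all }\delta\ge0.\tag{10}$$
*Furthermore, $\mathrm E\inf_\delta L(\delta)=r^*+o(n)$.*

**Proof:** By (3), $k(\tau)$ and $r_0(\tau)$ are $o(n)$, whereas $k(\tau-1)/n$ and $r_0(\tau-1)/n$ tend to infinity. The infimum defining $r^*$ may therefore be restricted to $\delta\ge\tau-1$. For $\delta\ge\tau-3$ we have $B(\delta)\ge(1-\varepsilon)B(\tau)$. So (9) gives
$$(1-\varepsilon)B(\tau)\le r^*\le(1+\varepsilon)B(\tau)+\varepsilon n.$$
This proves the formula for $B(\tau)$. It also shows $B(\delta)\ge r^*-\varepsilon n$ for $\delta\ge\tau-3$. For smaller $\delta$, (10) holds because $r^*\le\varepsilon r_0(\delta)$.

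For the last claim, the upper bound is immediate. The number $s_\delta(w_i)-s_\delta(\omega_i)$ lies between $0$ and $v_i$, so
$$|s_\delta(w_i)-v_i-s_\delta(\omega_i)|\le|v_i|.\tag{11}$$
If $\delta\le\tau-3$, each index with $|v_i|\le1$ and $|\omega_i|>\tau-1$ therefore contributes at least 1 to $L(\delta)$. Hence
$$\inf_{\delta\le\tau-3}L(\delta)\ge K_0(\tau-1)-B(1).$$
By (8) and $B(1)\le2n$, this exceeds $n$ with probability tending to one.

If $\delta\ge\tau-3$ and $|\omega_i|\le\sqrt\tau$, then $|s_\delta(w_i)-v_i|\ge\min(|v_i|,\tau')$, where $\tau'=\tau-3-\sqrt\tau$. Thus
$$\inf_{\delta\ge\tau-3}L(\delta)\ge B(\tau')-\sum_i\min(v_i^2,\tau^2)\mathbf 1\{|\omega_i|>\sqrt\tau\}.$$
The first term is $r^*+o(n)$ and the sum has mean $o(n)$. So $\inf L\ge r^*-o_P(n)$. Since $L\ge0$ and $r^*\le n$, the claim follows. $\square$

It thus makes no difference, up to $o(n)$, whether we compare with the best fixed threshold or with the best threshold for each realization.

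## 5 The effect of the signal on the threshold operation

We now show that, simultaneously for all large thresholds, the signal adds approximately $B(\delta)$ to both the error and the residual sum of squares. Write $K^\pm(\delta)=K_0(\delta\pm\delta^{-4})$, so that $K^+\le K_0\le K^-$. We omit the argument $\delta$ where possible.

**Lemma 3** *Let $A\to\infty$ be deterministic, with $A\le\tau$. There are random variables $Y$ and $\Xi\ge0$, not depending on $\delta$, with $\mathrm E\Xi=o(n)$ and $\|Y-N\|_4^2\le C\kappa N$, such that for all $\delta\ge A$,*
$$|L-B-L_0|\le\varepsilon(B+L_0)+\Xi,\tag{12}$$
$$|Q-Y-B+H_0|\le\varepsilon B+\Xi+2\delta^{-3}K^-,\tag{13}$$
$$K^+-\Xi\le K\le K^-+\Xi.\tag{14}$$

**Proof:** Let
$$S=\{i:|v_i|>A/2\},\qquad S'=\{i\notin S:|\omega_i|>A/2,\ |v_i|>(2\omega_i)^{-4}\},$$
$$\Xi_0=\sum_{i\in S}(1+\omega_i^2)+\sum_{i\notin S}v_i^2(2\omega_i)^8\,\mathbf 1\{|\omega_i|>A/2\}.$$
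Then $\#S+\#S'\le\Xi_0$. Since $\#S\le4B(A)/A^2$ and $B(A)\le2n$, we have $\mathrm E\Xi_0=o(n)$. Choose $\eta\to0$ so slowly that $\Xi=3\Xi_0/\eta$ still has mean $o(n)$.

Put $Y=\|\boldsymbol\omega\|^2+2\sum_{i\notin S}v_i\omega_i$. Its mean is $N$, and its variance is at most $2\operatorname{Tr}\Sigma^2+4\kappa B(A)\le3\kappa N$. The $L^4$ bound follows because $Y$ is a Gaussian polynomial of degree two.

The expressions inside the absolute values in (12) and (13) are $\sum a_i$ and $\sum b_i$, where
$$
\begin{aligned}
a_i&=(s_\delta(w_i)-v_i)^2-\min(v_i^2,\delta^2)-s_\delta(\omega_i)^2,\\
b_i&=\min(w_i^2,\delta^2)-\min(v_i^2,\delta^2)-\min(\omega_i^2,\delta^2)-2v_i\omega_i\mathbf 1\{i\notin S\}.
\end{aligned}
$$
There are three types of indices.

1. $i\in S$. Both $|s_\delta(w_i)-v_i|$ and $\min(|w_i|,\delta)$ are within $|\omega_i|$ of $m_i=\min(|v_i|,\delta)$. Hence
$$|a_i|,|b_i|\le2m_i|\omega_i|+2\omega_i^2\le\eta m_i^2+3\omega_i^2/\eta.$$

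2. $i\notin S$ and $|\omega_i|\le\delta/2$. Then $|w_i|\le\delta$ and $a_i=b_i=0$.

3. $i\notin S$ and $|\omega_i|>\delta/2$. By (11), $|a_i|\le\eta s_\delta(\omega_i)^2+2v_i^2/\eta$. Also
$$|b_i|\le|w_i^2-\omega_i^2|\le v_i^2+2|v_i\omega_i|.$$
If $i\in S'$, this is at most $2v_i^2(2\omega_i)^8$. Otherwise $|v_i|\le(2\omega_i)^{-4}\le\delta^{-4}$. In that case $|b_i|\le2\delta^{-3}$, and $b_i=0$ unless $|\omega_i|>\delta-\delta^{-4}$.

Summation gives (12) and (13). Every index outside $S\cup S'$ is of type 2 or has $|v_i|\le\delta^{-4}$, which gives (14). $\square$

## 6 Generalized Cross Validation under general correlation

### 6.1 Bounded thresholds are not selected

**Lemma 4** *There are a deterministic $A\to\infty$, with $A\le\tau/2$, and an event $\mathcal E$ on which*
$$\hat\delta\ge A,\qquad K(A)\le\varepsilon N,\qquad\|\boldsymbol\omega\|^2\le2N.$$
*Moreover, $\mathrm P(\mathcal E)\to1$ and $\mathrm E[L(\hat\delta);\mathcal E^c]=o(\kappa)$.*

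**Proof:** Let $F_N=1-K/N$ and $F(u)=\mathrm P(|Z|\le u)$. Then
$$|\mathrm EF_N(u)-F(u)|\le N^{-1}\sum_i\min(|v_i|,1)\le\sqrt{B(1)/N}.$$
By (4) and Hoeffding's lemma, $\mathrm P(|F_N(u)-\mathrm EF_N(u)|>x)\le2e^{-2Mx^2}$. Apply this with $x=M^{-1/4}$ at the quantiles of $F$ of orders $j/\lceil M^{1/4}\rceil$, and use monotonicity in between. Applying (4) to $f_i(z)=e^{z^2/(4\kappa)}$ gives $\mathrm P(\|\boldsymbol\omega\|^2>2N)\le(2/e)^{M/2}$. Thus
$$\mathcal E=\Big\{\sup_u|F_N(u)-F(u)|\le2M^{-1/4}+\sqrt{B(1)/N},\quad\|\boldsymbol\omega\|^2\le2N\Big\}$$
satisfies $\mathrm P(\mathcal E^c)\le Ce^{-\sqrt M}$.

On $\mathcal E$, the function $Q(\delta)/N=\int_0^\delta2u(1-F_N(u))\,du$ converges to $q(\delta)=\mathrm E\min(Z^2,\delta^2)$, uniformly on bounded intervals and at a deterministic rate. Admissible thresholds are at least $1/2$, because $F(1/2)<1/2$. Integration by parts and the strict Cauchy–Schwarz inequality give, for $0<\delta<\infty$,
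$$F(\delta)^2=\big(\mathrm E[Z(Z-s_\delta(Z))]\big)^2<q(\delta).$$

Fix $a>1/2$. There is $c>0$ with $q/F^2\ge1+2c$ on $[1/2,a]$. Hence $G/N\ge1+2c-\varepsilon$ at all admissible $\delta\le a$. Choose a fixed $b$ with $F(b)>3/4$ and $(2F(b)-1)^{-2}<1+c$. On $\mathcal E$, this $b$ is admissible and $G(b)/N\le1+c+\varepsilon$. So $\hat\delta>a$ on $\mathcal E$ for all large $N$. A diagonal argument provides $A\to\infty$, which we may decrease to satisfy $A\le\tau/2$. On $\mathcal E$ we then have $K(A)/N\le1-F(A)+\varepsilon\to0$.

For the last claim, let $\delta_{\min}$ be the smallest admissible threshold. At least $N/4$ indices have $|w_i|\ge\delta_{\min}$, and at most $B(1)\le N/8$ have $|v_i|>1$. Therefore $\delta_{\min}\le1+\sqrt{8/N}\,\|\boldsymbol\omega\|$. Since $Q(\hat\delta)\le G(\delta_{\min})\le4N\delta_{\min}^2$,
$$L(\hat\delta)\le2\|\boldsymbol\omega\|^2+2Q(\hat\delta)\le C(N+\|\boldsymbol\omega\|^2).$$
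Cauchy–Schwarz now gives $\mathrm E[L(\hat\delta);\mathcal E^c]\le C\kappa Me^{-\sqrt M/2}=o(\kappa)$. $\square$

From now on we use Lemma 3 with this $A$. On $\mathcal E$, every $\delta\ge A$ is admissible.

### 6.2 Expansion of the quotient

We work on $\mathcal E$, with $\delta\ge A$. For $0\le x\le1/2$ we have $0\le(1-x)^{-2}-1-2x\le8x^2$. Hence
$$|G-Q-2\gamma K|\le C\frac KN\big(|Q-N|+K\big).$$
By (13), (14) and $K|Y-N|\le K^2+(Y-N)^2$, the right side is at most
$$C\Big[\frac{(Y-N)^2}N+\frac KN(B+\Xi)+\frac KN(K^-+H_0)\Big].$$
In the middle term use $K\le\varepsilon N$. In the last term use $K\le K^-+\Xi$ and $K^-+H_0\le3N$. Then apply (13) and (14) to $Q+2\gamma K$. With
$$U=2\gamma K_0-H_0,\qquad\Psi=K^--K^++\delta^{-3}K^-+\frac{K^-(K^-+H_0)}N,$$
we obtain
$$|G-Y-B-U|\le\varepsilon B+C\Big(\Xi+\frac{(Y-N)^2}N+\Psi\Big).\tag{15}$$
The functions $U$ and $\Psi$ involve only the noise, and $Y$ does not affect the minimization.

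### 6.3 Quality of the selected threshold

By (2), the mean of $U$ is $d=r_0+2(\gamma-1)k$, and $r_0\le d\le4k$. Put
$$\lambda=\gamma-1+\frac1{\log M}\le2.$$
If $A^2\le\delta^2\le2\log M$, then $k/\log M\le Cr_0$ by (3). If $\delta^2>2\log M$, then $k\le\kappa$. So
$$\lambda k\le C(d+\kappa)\qquad(\delta\ge A).\tag{16}$$

By (2), $k(\delta\pm\delta^{-4})=k(\delta)(1+O(\delta^{-3}))\le2k(\delta)$. From (5), $K^-\le N$ and (3) we get
$$\Psi\le C\big(\delta^{-3}k+k^2/N+D(2k)\big)\le\varepsilon r_0+CD(2k),\qquad|U-d|\le4D(2k).\tag{17}$$

To control $D$ at a random argument, let
$$\Omega=\sup_{m\ge0}\,(D(m)-c\lambda m),$$
where $c>0$ is a small absolute constant. Split the supremum at the points $m_j=2^{j+2}\kappa/\lambda^2\ge\kappa$. Lemma 1 gives
$$\mathrm E\Omega^{3/2}\le\mathrm ED(m_0)^{3/2}+\sum_{j\ge1}\frac{\mathrm ED(m_j)^4}{(c\lambda m_j/2)^{5/2}}\le C(\kappa/\lambda)^{3/2}.$$
By (16), $D(2k)\le2cC(d+\kappa)+\Omega$. Taking $c$ small enough, we conclude from (5), (15) and (17) that on $\mathcal E$, for all $\delta\ge A$,
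$$|G-Y-B-d|\le\varepsilon B+\tfrac14d+\Theta,\qquad L_0\le2d+\Theta.\tag{18}$$
Here
$$\Theta=C\Xi+\Theta',\qquad\Theta'=C\Big(\frac{(Y-N)^2}N+\Omega+\kappa\Big),\qquad\|\Theta'\|_{3/2}\le C\kappa/\lambda.\tag{19}$$

We now use $G(\hat\delta)\le G(\tau)$. By (18) and Lemma 2,
$$(1-\varepsilon)B(\hat\delta)+\tfrac34d(\hat\delta)\le r^*+\varepsilon n+2\Theta.$$
This bounds $B(\hat\delta)$. Inserting (10) also bounds $d(\hat\delta)$:
$$B(\hat\delta)\le r^*+\varepsilon n+4\Theta,\qquad d(\hat\delta)\le\varepsilon n+4\Theta.\tag{20}$$
With (12) and (18) it follows that
$$L(\hat\delta)\le r^*+\varepsilon n+C\Theta\qquad\text{on }\mathcal E.\tag{21}$$

For later use we record a consequence of (16), (19)–(21) and Lemma 4:
$$\text{if }n=O(\kappa/\lambda),\text{ then }k(\hat\delta)=O_P(\kappa/\lambda^2)\text{ and }\lambda L(\hat\delta)/\kappa\text{ is uniformly integrable.}\tag{22}$$
Indeed, $\lambda L(\hat\delta)/\kappa$ is then dominated by the sum of a variable bounded in $L^{3/2}$ and a variable tending to zero in $L^1$.

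### 6.4 Conclusion

Take expectations in (21), and use Lemma 4 on $\mathcal E^c$. Lemma 2 supplies the lower bound. This establishes our first theorem.

**Theorem 1** *Under Assumption 1, with $1\le\gamma\le2$ and $N\to\infty$,*
$$r^*-o(r^*+\kappa\sigma^2)\;\le\;\mathrm EL(\hat\delta)\;\le\;(1+o(1))\,r^*+\frac{C\kappa\sigma^2}{\gamma-1+1/\log(N/\kappa)},$$
*where $C$ is an absolute constant. The remainder is $C\kappa\sigma^2\log(N/\kappa)$ for ordinary GCV, and $O(\kappa\sigma^2)$ for fixed $\gamma>1$.*

## 7 Exact asymptotic behaviour

To identify the remainder, we add a condition that white noise satisfies.

**Assumption 2** *The sequence $\kappa$ is bounded, and $|\Sigma_{ij}|\le\rho$ for all $i\ne j$, with $\rho<1$ fixed.*

Put
$$\Lambda=2\log N,\qquad\beta_N=1+(\gamma-1)\Lambda.$$
Then $\kappa/\lambda$ is of exact order $\Lambda/\beta_N$. In Sections 7.1 and 7.2 we treat the critical case
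$$r^*=O(\Lambda),\qquad\beta_N\to\beta<\infty.\tag{23}$$
By (22), the relevant thresholds let about $\Lambda^2$ noise coefficients pass. We therefore define $\delta_x$ by $k(\delta_x)=x\Lambda^2$. For fixed $x>0$ we have $\delta_x^2\sim\tau^2\sim\Lambda$. Consequently $\delta_x\ge A$ and
$$B(\delta_x)=r^*+o(\Lambda),\qquad r_0(\delta_x)/\Lambda\to2x.\tag{24}$$
By monotonicity, the second convergence is uniform on bounded intervals.

### 7.1 A Brownian limit

Let $W_N(x)=X(x\Lambda^2)/\Lambda$ and $V_N(x)=U(\delta_x)/\Lambda$, with $V_N(0)=0$. Weak convergence of processes refers to the uniform norm on each interval $[0,T]$.

**Lemma 5** *Under Assumption 2 and (23), $W_N\Rightarrow W$ and $V_N(x)\Rightarrow2(\widetilde W(x)+\beta x)$, where $W$ and $\widetilde W$ are standard Brownian motions.*

**Proof:** Divide $[0,T]$ into cells of length $\ell$. By (6), the largest oscillation of $W_N$ on a cell has $L^4$ norm $O(\ell^{1/4})$ for large $N$. So $W_N$ is asymptotically equicontinuous. For $\Sigma=I$, its finite-dimensional distributions converge to those of $W$ by the Lindeberg theorem.

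For general $\Sigma$ we use the normal comparison method of extreme value theory [12, Chapter 4]. Fix finitely many points in $(0,T]$ and an argument of the joint characteristic function of $W_N$ at these points. Up to a deterministic factor of modulus one, its value is $\mathrm E\prod_if(\omega_i)$. Here $f$ is a step function with $|f|=1$ and a bounded number of jumps, all at points of modulus at least $\delta_T$.

For $0\le t<1$, let $p_t$ be the density of $\mathcal N(0,t\Sigma+(1-t)I)$. It satisfies $\partial_tp_t=\sum_{i<j}\Sigma_{ij}\partial_i\partial_jp_t$. Integrate this against $\prod_if(z_i)$, by parts in $z_i$ and $z_j$. Each pair contributes at most a constant times $|\Sigma_{ij}|$ times the largest value of the bivariate marginal density at two jump points. The expectation is continuous at $t=1$ by dominated convergence. So the characteristic functions for $\Sigma$ and $I$ differ by
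$$O\Big(\sum_{i<j}|\Sigma_{ij}|\exp\Big(-\frac{\delta_T^2}{1+|\Sigma_{ij}|}\Big)\Big).$$
We have $\sum_{i,j}\Sigma_{ij}^2\le\kappa N$. The pairs with $|\Sigma_{ij}|\le1/4$ therefore contribute at most $N^{3/2-8/5+o(1)}$. There are at most $16\kappa N$ other pairs, and they contribute at most $N^{1-2/(1+\rho)+o(1)}$. Both bounds tend to zero, so $W_N\Rightarrow W$.

A change of variables in (1) gives
$$V_N(x)=2\gamma W_N(x)-2\int_0^xW_N(y)\,\theta_N(y)\,\frac{dy}y+\frac{d(\delta_x)}\Lambda,\qquad\theta_N(y)=-\frac{\delta_yk(\delta_y)}{k'(\delta_y)}.$$
Here $\gamma\to1$. By (2), $\theta_N\to1$ uniformly on $(0,T]$, and by (24) the last term tends uniformly to $2\beta x$. The integral of the absolute value over $(0,x_0)$ is at most $D(x_0\Lambda^2)/\Lambda$, which has mean $O(\sqrt{x_0})$. The same bound in mean holds for $\int_0^{x_0}|W(y)|\,dy/y$. We may thus pass to the limit on $[x_0,T]$ and then let $x_0\to0$. This yields the stated limit with
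$$\widetilde W(x)=W(x)-\int_0^xW(y)\frac{dy}y=\int_0^x\Big(1+\log\frac yx\Big)dW(y).$$
This is a classical transformation of Brownian motion [7]. Since $\int_0^1(1+\log u)\,du=0$ and $\int_0^1(1+\log u)^2du=1$, the covariance of $\widetilde W$ is $\min(x,x')$. $\square$

### 7.2 Position of the minimum

Let $\hat x=k(\hat\delta)/\Lambda^2$. This sequence is tight by (22).

For fixed $T$ we have $\sup_{0<x\le T}\Psi(\delta_x)=o_P(\Lambda)$. Indeed, the mean of $K^--K^+$ is uniformly $O(\Lambda^2\delta_T^{-3})=O(\Lambda^{1/2})$. Its centred part is $\Lambda$ times an increment of $W_N$ over an interval of vanishing length, and so is uniformly $o_P(\Lambda)$. The other two terms of $\Psi$ are $O_P(\Lambda^{1/2})$ and $O_P(\Lambda^4/N)$. The terms $\Xi$ and $(Y-N)^2/N$ in (15) are also $o_P(\Lambda)$.

Fix $x>0$ and $T\ge x$. On $\mathcal E\cap\{\hat x\le T\}$ we have $B(\hat\delta)\ge B(\delta_T)$ and $G(\hat\delta)\le G(\delta_x)$. So (15) gives
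$$(1-\varepsilon)B(\delta_T)+U(\hat\delta)\le(1+\varepsilon)B(\delta_x)+U(\delta_x)+o_P(\Lambda).$$
By (24) and the tightness of $\hat x$,
$$V_N(\hat x)\le V_N(x)+o_P(1).$$
In any subsequential weak limit of $(V_N,\hat x)$, this inequality holds for all positive rational $x$. By continuity, the limit of $\hat x$ minimizes $\widetilde W(x)+\beta x$ over $[0,\infty)$.

We use Williams' path decomposition [15]. The process $W(x)+x$ attains its minimum at a unique time $\xi$. The depth of that minimum is exponential with mean $1/2$. Given the depth, the path up to $\xi$ is a Brownian motion with drift $-1$, stopped when it first reaches that depth. In particular, $\xi>0$ almost surely and $\mathrm E\xi=1/2$.

Brownian scaling now gives $\hat x\Rightarrow\xi/\beta^2$. The limit is positive, so (24) and monotonicity imply $B(\hat\delta)=r^*+o_P(\Lambda)$. By (7) and (24), $L_0(\hat\delta)=2\hat x\Lambda+o_P(\Lambda)$. Then (12) yields
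$$\frac{L(\hat\delta)-r^*}\Lambda\Rightarrow\frac{2\xi}{\beta^2}.\tag{25}$$
The uniform integrability in (22) allows us to take expectations:
$$\mathrm EL(\hat\delta)=r^*+\Lambda/\beta_N^2+o(r^*+\Lambda).\tag{26}$$

If $r^*/\Lambda\to\infty$ or $\beta_N\to\infty$, then (26) follows from Theorem 1. Every subsequence has a further subsequence that falls under one of these two cases or under (23). Hence (26) holds without restriction (23).

### 7.3 A fixed inflation factor

Let $\gamma>1$ be fixed. If $r^*\to\infty$, Theorem 1 gives $\mathrm EL(\hat\delta)\sim r^*$.

Suppose instead that $r^*$ is bounded. Then $B(\tau)$ is bounded while $\tau\to\infty$, so eventually all $|v_i|<\tau$. Hence $B(\hat\delta)\le\|\boldsymbol v\|^2=B(\tau)=r^*+o(1)$. By (22), $k(\hat\delta)=O_P(1)$. By (5) and Lemma 1, also $H_0(\hat\delta)=O_P(1)$. Since $(|z|-\delta)_+\le(z^2-\delta^2)_+/(2\delta)$, on $\mathcal E$ we have
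$$L_0(\hat\delta)\le\frac{H_0(\hat\delta)^2}{4A^2}=o_P(1).$$
Thus $L(\hat\delta)\le r^*+o_P(1)$ by (12). Uniform integrability and the lower bound in Theorem 1 give $\mathrm EL(\hat\delta)=r^*+o(1)$. Passing to subsequences covers general $r^*$.

### 7.4 Conclusion

Sections 7.2 and 7.3 together prove the main result.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $N\to\infty$.*

*(a) Ordinary GCV ($\gamma=1$) satisfies*
$$\boxed{\ \mathrm EL(\hat\delta)=(1+o(1))\,\big(r^*+2\sigma^2\log N\big).\ }$$
*In particular, $\mathrm EL(\hat\delta)/r^*\to1$ if and only if $r^*/(\sigma^2\log N)\to\infty$.*

*(b) If $\gamma=1$ and $r^*=O(\sigma^2\log N)$, then, for a standard Brownian motion $W$,*
$$\frac{L(\hat\delta)-r^*}{4\sigma^2\log N}\;\Rightarrow\;\arg\min_{x\ge0}\,\{W(x)+x\}.$$

*(c) For any sequence $\gamma\in[1,2]$,*
$$\mathrm EL(\hat\delta)=r^*+\frac{2\sigma^2\log N}{(1+2(\gamma-1)\log N)^2}+o(r^*+\sigma^2\log N).$$

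*(d) For fixed $\gamma\in(1,2]$, we have $\mathrm EL(\hat\delta)=r^*+o(r^*+\sigma^2)$.*

## 8 Applications

**A fixed number of large coefficients.** Let Assumption 2 hold. Suppose that $\boldsymbol v$ has $s\ge1$ nonzero entries, with $s$ fixed, each of modulus at least $\sigma\sqrt{2\log N}$. For white noise this signal meets the sparsity assumption of [6]. With $\sigma=1$ we have $B(\tau)=s\tau^2$. Lemma 2 gives $n=O(\log N)$, hence $\tau^2\sim2\log N$ and $r^*\sim2s\log N$. By Theorem 2,
$$\frac{\mathrm EL(\hat\delta)}{r^*}\to\begin{cases}1+1/s&\text{for }\gamma=1,\\1&\text{for fixed }\gamma\in(1,2].\end{cases}$$
Selecting the threshold by ordinary GCV costs as much as one more large coefficient.

**Sharpness of Theorem 1.** Take $M\to\infty$ coefficients in white noise that satisfy Assumption 1, and repeat each of them $\kappa$ times. The correlation matrix then has norm $\kappa$. The quantities $N,Q,K,L$ are all multiplied by $\kappa$, so $\hat\delta$ does not change. For $\gamma=1$, Theorem 2(a) applied to the original coefficients gives
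$$\mathrm EL(\hat\delta)\sim r^*+2\kappa\sigma^2\log(N/\kappa).$$
The order of the remainder for ordinary GCV is thus attained, for bounded as well as growing $\kappa$. The case $\kappa=2$ shows that the condition $\rho<1$ cannot be dropped from Theorem 2.

**Coloured noise.** Suppose that the input noise is Gaussian, with a circulant covariance matrix of condition number at most $c_0$. Consider one level of a periodic orthogonal wavelet transform. Its coefficients have equal variances, and $c_0^{-1}I\le\Sigma\le c_0I$. Assumption 2 holds with $\rho=1-1/c_0$. Theorem 2 therefore describes the level-dependent thresholds of [5], with our search range, on any sparse level whose size tends to infinity.

**Non-decimated transforms.** Level $j$ of a periodic non-decimated transform with orthogonal filters, counted from the finest level, is a union of $2^j$ orthonormal families. For white Gaussian input noise, $\kappa\le2^j$. Theorem 1 applies to every sparse level with $2^j=o(N)$.

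## 9 Discussion

The logarithmic price has a simple origin. When $k$ noise coefficients pass a threshold near $\sigma\sqrt{2\log N}$, they add about $\sigma^2k/\log N$ to the error, but they make $G$ fluctuate by an amount of order $\sigma^2\sqrt k$. The criterion cannot detect the added error until $k$ is of order $\log^2N$. The expected GCV function hides this effect. It resembles the random-walk description of overfitting by $C_p$ in nested models [16], except that here the drift tends to zero. A factor $\gamma>1$ restores a drift of constant order.

Our results concern Gaussian noise with equal variances, sparse signals, and the admissible search range. The error is measured on the coefficients. It equals the error on the signal for orthogonal transforms, but in general not for redundant ones. Finally, $\delta_x^2/(2\log N)$ approaches 1 only at the rate $\log\log N/\log N$, so the limiting constant may be inaccurate for moderate $N$. We have not studied this numerically.

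## References

[1] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689, 2015.

[2] D. J. Cummins, T. G. Filloon, and D. Nychka. Confidence intervals for nonparametric curve estimates: toward more uniform pointwise coverage. *J. Amer. Statist. Assoc.*, 96:233–246, 2001.

[3] D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, 90:1200–1224, 1995.

[4] M. Jansen. Generalized Cross Validation in variable selection with and without shrinkage. *J. Statist. Plann. Inference*, 159:90–104, 2015.

[5] M. Jansen and A. Bultheel. Multiple wavelet threshold estimation by generalized cross validation for images with correlated noise. *IEEE Trans. Image Processing*, 8:947–953, 1999.

[6] M. Jansen, M. Malfait, and A. Bultheel. Generalized Cross Validation for wavelet thresholding. *Signal Processing*, 56:33–44, 1997.

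[7] T. Jeulin and M. Yor. Filtration des ponts browniens et équations différentielles stochastiques linéaires. In *Séminaire de Probabilités XXIV*, pages 227–265. Springer, 1990.

[8] W. Jiang and C.-H. Zhang. Adaptive threshold estimation by FDR. arXiv:1312.7840, 2013.

[9] I. M. Johnstone. Wavelet shrinkage for correlated data and inverse problems: adaptivity results. *Statistica Sinica*, 9:51–83, 1999.

[10] I. M. Johnstone and B. W. Silverman. Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. B*, 59:319–351, 1997.

[11] Y.-J. Kim and C. Gu. Smoothing spline Gaussian regression: more scalable computation via efficient approximation. *J. Roy. Statist. Soc. B*, 66:337–356, 2004.

[12] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[13] R. J. Tibshirani and S. Rosset. Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.*, 114:697–712, 2019.

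[14] N. Weyrich and G. T. Warhola. De-noising using wavelets and cross validation. In *Approximation Theory, Wavelets and Applications*, pages 523–532. Kluwer, 1995.

[15] D. Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc.* (3), 28:738–768, 1974.

[16] M. Woodroofe. On model selection and the arc sine laws. *Annals of Statistics*, 10:1182–1194, 1982.
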